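# Reinforcement Learning in Perfect-Information Games with Ties

Claude

*Autonomous unpublished manuscript*

Key words: reinforcement learning, extensive-form games, payoff ties

JEL Classification: C73, D83

## Abstract

Learning by valuation is known to lead to subgame-perfect play in finite perfect-information games in which one player is indifferent only when all are. We remove this restriction and allow chance moves. Under general conditions on the valuations, behavior strategies approach subgame-perfect equilibrium almost surely. For sample averages perturbed by symmetric noise, we find the exact boundary of this result. Noise of size $n^{-\alpha}$ after $n$ trials succeeds in every game with at most $d$ relevant ties on a path if and only if $2\alpha d<1$. Noise of size $1/\log n$ yields convergence to a single, explicitly described equilibrium in every finite perfect-information game.

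## 1 Introduction

A player can learn an extensive-form game without ever forming a strategy. She keeps a valuation for each action, takes the action she values most, and revises its valuation after seeing her payoff. Pak [9] gives general conditions under which such players learn a subgame-perfect Nash equilibrium (SPNE). The probability of a SPNE path tends to one, and so, almost surely, does the fraction of periods in which one is played. His theorem, like its later version in Pak and Xu [10], concerns the class $\Gamma$ of games in which a player is indifferent between two outcomes only if all players are.

Familiar games lie outside $\Gamma$. A responder who is offered nothing in an ultimatum game does not care whether she accepts, but the proposer does. Such a tie is an obstacle to learning because no payoff difference steers the indifferent player toward a particular mixture. If her mixture keeps moving, the past experience of the others misrepresents what she does now.

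This paper determines when that obstacle is overcome. We measure it by the *tie depth* of the game, the largest number of ties on a path that matter to other players. Games in $\Gamma$ have tie depth zero. For every tie depth, we give conditions on the valuations that deliver both of Pak's conclusions. They also ensure that the current behavior strategies approach the set of SPNE almost surely, on and off the path of play.

The main condition limits how fast valuation errors may vanish, and it is exact. Suppose that an action tried $n$ times is valued at its average payoff plus symmetric noise of size $s(n)$. Under mild regularity conditions, behavior approaches equilibrium almost surely in all games of tie depth at most $d$ if and only if

$$\sum_{n\in\{2,4,8,\dots\}}\exp\big(-c\,n\,s(n)^{2d}\big)<\infty\qquad\text{for every }c>0 .$$

When this condition fails, there is a game in which behavior almost surely does not approach even the set of Nash equilibria. Such a rule therefore learns all finite perfect-information games exactly when its noise vanishes more slowly than every power of $n$. Each of Pak's two examples fails in a game with four terminal nodes.

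Our model is Pak's, and the induction over subgames by means of a martingale stability theorem comes from Jehiel and Samet [5] and Pak [9]. The equilibrium convergence results of [5] and of Laslier and Walliser [7] concern games with a unique SPNE. Sturtevant [13] observes that tree search with several players can produce mixed play. Shah, Xie, and Xu [11] pass polynomial error bounds up a search tree in a single-agent problem.

A single tie is a bandit problem with equally good arms. Kalvit and Zeevi [6] and Han [3] show that Thompson sampling can divide its trials among such arms in proportions that remain random. Halder, Pan, and Khamaru [2] and Yan and Zhong [14] restore an even division, in probability, by inflating the noise by a factor that depends on the horizon. The idea that noise stabilizes a tie by dominating the sampling error is thus already present in that literature. Our contribution concerns nested ties, each of which amplifies the fluctuations of those below it. We find the exact cost of this amplification and its consequences for equilibrium.

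Section 2 sets up the model. Section 3 presents the assumptions, two examples, the main results, and a rate of convergence. Section 4 discusses the scope of the results. The theorems are proved in Appendix A, using lemmas collected in Appendix B.

## 2 The Model

Let $\mathcal G$ be a finite perfect-information game with root $z_0$. A terminal node $z$ carries a payoff vector $u(z)$. Any other node has a set of moves $A_z$, and the move $a$ leads to the node $\zeta(a)$. At a decision node, player $i(z)$ chooses the move, which is also called an action. At a chance node, move $a$ is drawn with probability $\pi(a)>0$, independently of the past.

The game is played in periods $t=1,2,\dots$. At each decision node reached in period $t$, the mover takes an action with the highest valuation $v_t(a)$. Let $\mathcal F_t$ record everything realized through period $t$, and let $N_t(a)$ count the periods up to $t$ in which $a$ was played. Let $\bar u_t(a)$ be the mover's average payoff in those periods, with $\bar u_t(a)=0$ if there are none. Write $\beta_{t+1}(a)$ for the probability, given $\mathcal F_t$, that the valuations of period $t+1$ select $a$ at its node. Then $\beta_t$ is a behavior strategy profile. It *approaches* a set if its distance from that set tends to zero.

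Define payoff vectors $V(z)$ by backward induction. At terminal nodes $V(z)=u(z)$, and at chance nodes $V(z)=\sum_a\pi(a)V(\zeta(a))$. At decision nodes,

$$A_z^*=\arg\max_{a\in A_z}V^{i(z)}(\zeta(a)),\qquad V(z)=\frac1{|A_z^*|}\sum_{a\in A_z^*}V(\zeta(a)).$$

The profile $\beta^*$ that mixes uniformly over each $A_z^*$ is a SPNE. A *SPNE path* is a path that has positive probability under some SPNE. Every path whose actions all lie in the sets $A_z^*$ is one.

A decision node $z$ is a *relevant tie* if the vectors $V(\zeta(a))$, $a\in A_z^*$, are not all equal. Let $d(z)$ be the largest number of relevant ties on a path from $z$ to a terminal node, including $z$ itself. The *tie depth* of $\mathcal G$ is $d(z_0)$, and $\Gamma_d$ is the class of games of tie depth at most $d$.

Every game belongs to some $\Gamma_d$. Pak's class $\Gamma$, which has no chance moves, is contained in $\Gamma_0$. Indeed, in such a game each $V(z)$ is by induction a terminal payoff vector, and two such vectors that agree for the mover are equal.

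## 3 Additively Separable Valuation Process

As in [9], a valuation is the sum $v_t(a)=f_t(a)+g_t(a)$ of an empirical term and an error term. We measure both against a *scale*. This is a positive nonincreasing sequence $s(0),s(1),\dots$ that tends to zero and satisfies

$$n\log\frac{s(n)}{s(n+1)}\to\alpha\in[0,\infty).$$

We call $\alpha$ its *index*. For $\alpha>0$, the scale $(n+1)^{-\alpha}$ has index $\alpha$. The scale $1/\log(n+2)$ has index zero.

Fix a scale $s$ and a real number $D\ge0$. Each decision node has a sequence $H_0,H_1,\dots$ of continuous, strictly increasing distribution functions on $\mathbb R$. The sequence may differ across nodes. The following assumptions apply at every decision node, and $\|\cdot\|$ denotes the supremum norm.

**Assumption (B1).** *The terms $f_{t+1}(a)$ are $\mathcal F_t$-measurable and bounded by a constant. Given $\mathcal F_t$, all error terms and chance draws of period $t+1$ are independent, and $g_{t+1}(a)$ has distribution function $H_{N_t(a)}$.*

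**Assumption (B2).** *There is a constant $K$ such that, for all $n,x,y$,*

$$|H_n(x)-H_n(y)|\le\frac{K|x-y|}{s(n)},\qquad \|H_{n+1}-H_n\|\le\frac K{n+1}.$$

*In addition, one of the following holds.*

- *(a) Each $H_n$ is symmetric about zero, and $H_n(x)$ is nondecreasing in $n$ for $x>0$.*
- *(b) $n\|H_{n+1}-H_n\|\to0$, and $H_n(0)$ is bounded away from $0$ and $1$.*

**Assumption (B3).** *For every $\delta>0$, $\;1-H_n(\delta)+H_n(-\delta)=o(s(n)^{3D})$.*

**Assumption (B4).** *For every action $a$, real number $u$, and $j\in[0,D]$, the following holds almost surely. If $N_t(a)\to\infty$ and $\bar u_t(a)-u=o(s(N_t(a))^j)$, then $f_{t+1}(a)-u=o(s(N_t(a))^j)$.*

Under (B2), errors are spread over a range of order at least $s(n)$, and one more trial changes their distribution only slightly. Under (B3), large errors become rare. Under (B4), the empirical term is as accurate as the sample average. For $D=0$, (B3) is Pak's condition that errors vanish, and (B2) is not used in our proofs.

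The remaining condition concerns the scale alone:

$$\sum_{n\in\{2,4,8,\dots\}}\exp\big(-c\,n\,s(n)^{2D}\big)<\infty\qquad\text{for every }c>0.\tag{$C_D$}$$

It holds if $ns(n)^{2D}/\log\log n\to\infty$, and it fails if this ratio is bounded. In particular, it holds when $2\alpha D<1$ and fails when $2\alpha D>1$. For $s(n)=(n+1)^{-\alpha}$ it also fails when $2\alpha D=1$. Condition $(C_0)$ always holds.

### 3.1 Examples of Additively Separable Valuation Processes

In the *perturbed averaging model*,

$$v_{t+1}(a)=\bar u_t(a)+s(N_t(a))\,\varepsilon^a_{t+1}.$$

The noise variables are independent of one another, of the chance draws, and of the past. They have an everywhere positive density $\varphi$ with finite moments of all orders, and $(1+|x|)\varphi(x)$ is bounded. Normal, logistic, and Gumbel densities qualify.

The scale $1/\max\{1,n\}$ gives Pak's sample averaging model. Scales of order $n^{-1/2}$ give Gaussian Thompson sampling and the Gumbel perturbation of Cesa-Bianchi et al. [1]. The next proposition also lets different nodes use different rules.

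**Proposition 1.** *Suppose that each decision node $z$ uses perturbed averaging with scale $s_z$ and noise $\varepsilon_z$, where either $\varepsilon_z$ is symmetric or $s_z$ has index zero. Then (B1)–(B4) hold for any $(s,D)$ such that*

$$s(n)=O(s_z(n)),\qquad P\big(s_z(n)|\varepsilon_z|>\delta\big)=o(s(n)^{3D})\qquad\text{for all }z\text{ and }\delta>0.$$

*If all nodes use the scale $s$, they hold for every $D$.*

*Proof.* Assumptions (B1), (B3), and (B4) are immediate. Let $F$ be the distribution function of $\varepsilon_z$ and $\varphi$ its density. Then $H_n(x)=F(x/s_z(n))$ has Lipschitz constant $\|\varphi\|/s_z(n)$, and

$$\|H_{n+1}-H_n\|\le\sup_x|x\varphi(x)|\cdot\log\frac{s_z(n)}{s_z(n+1)}.$$

This gives (B2), in form (a) for symmetric noise and in form (b) for index zero. The last assertion follows from Markov's inequality with a moment of order $3D+1$. □

The second example shows that Pak's conditions do not suffice outside $\Gamma$, even for his conclusions about paths. In his *simple recollection model*, an action tried $n$ times is valued by a full-support noise draw with probability $1/(n+1)$. Otherwise it is valued by one of its $n$ past payoffs, chosen uniformly. All draws are independent. We let a fair coin decide between equal valuations.

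Consider the following game in $\Gamma_1$. Player 1 chooses Exit, worth $2/3$ to her, or Enter. After Enter she chooses Out, worth $1/3$, or In. After In, player 2 chooses High or Low, which give player 1 a payoff of $1$ and $0$. Player 2 always receives zero.

**Proposition 2.** *Under simple recollection, the probability of the path (Enter, Out) tends to $1/8$. This path has probability zero in every Nash equilibrium.*

*Proof.* Exit strictly dominates (Enter, Out), which proves the second assertion. Every action is taken infinitely often almost surely [9, Theorem 1]. Hence both of player 2's valuations are zero with conditional probability tending to one, and $\beta_t(\text{High})\to1/2$.

By Lemma B.2, the share of plays of In that pay $1$ tends to $1/2$. Thus $\beta_t(\text{In})\to1/2$. The share of plays of Enter that pay $1$ then tends to $1/4$, and all others pay less than $2/3$. Thus $\beta_t(\text{Enter})\to1/4$. Bounded convergence completes the proof. □

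Comparing single samples can sustain dominated choices, as Osborne and Rubinstein [8] showed in a different setting.

### 3.2 Main Results for Additively Separable Valuation Process

Our first theorem applies at any tie depth.

**Theorem 1.** *Suppose that $s$ satisfies $(C_D)$ and that the valuations satisfy (B1)–(B4) for $(s,D)$. Almost surely, every move is made infinitely often, and the following hold at every node $z$ with $d(z)\le D$.*

- *(i) The average payoff vector over the first $n$ visits to $z$ is $V(z)+o(s(n)^{D-d(z)})$.*
- *(ii) If $z$ is a decision node and $b\in A_z\setminus A_z^*$, then $\beta_t(b)\to0$, and $b$ is taken $o(ns(n)^D)$ times in the first $n$ visits.*
- *(iii) If $z$ is a relevant tie, or a decision node with $d(z)\le D-1$, then $\beta_t(a)\to1/|A_z^*|$ for every $a\in A_z^*$.*

*Consequently, if the tie depth of $\mathcal G$ is at most $D$, then $\beta_t$ approaches the set of SPNE almost surely. The probability of playing a SPNE path tends to one, and so, almost surely, does the fraction of periods in which one is played.*

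The second theorem shows that the condition on the scale cannot be weakened.

**Theorem 2.** *Consider perturbed averaging with scale $s$ and symmetric noise. For each integer $d\ge0$, the following are equivalent.*

- *(a) The scale satisfies $(C_d)$.*
- *(b) In every game in $\Gamma_d$, $\beta_t$ approaches the set of SPNE almost surely.*
- *(c) In every game in $\Gamma_d$, $\beta_t$ approaches the set of Nash equilibria with positive probability.*

The mechanism behind both theorems can be seen in the *ladder game*, with nodes $y_0,\dots,y_{d+1}$ and root $y_{d+1}$. At $y_0$, a fair coin selects $+$ or $-$, and the game ends. At $y_k$, for $k\ge1$, player $k$ chooses between $+$, which leads to $y_{k-1}$, and $-$, which ends the game. If $y_{k-1}$ is reached, player $k$ receives $+1$ or $-1$ according to the sign selected there. If it is not reached, players $k\le d$ receive $0$, while player $d+1$ receives a constant $\theta>0$. The relevant ties are exactly $y_1,\dots,y_d$.

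Informally, the coin's average after $n$ tosses is of order $n^{-1/2}$. Player 1 compares it with noise of size $s(n)$, so her mixture departs from one half by about $n^{-1/2}/s(n)$. This departure enters player 2's average payoff and is divided by $s(n)$ again. After $d$ ties it has order $n^{-1/2}/s(n)^d$. If it does not die out, player $d$ keeps changing her mixture, and player $d+1$ repeatedly acts on an outdated average. Appendix A makes this precise.

Together, the theorems identify the rules that need no knowledge of the game.

**Corollary 3.** *Consider perturbed averaging with a scale of index $\alpha$.*

- *(i) If $\alpha=0$, then $\beta_t\to\beta^*$ almost surely in every finite perfect-information game. The noise need not be symmetric.*
- *(ii) If $\alpha>0$ and the noise is symmetric, there is a game without chance moves in which $\beta_t$ almost surely does not approach the set of Nash equilibria.*

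*Proof.* If $\alpha=0$, then $(C_D)$ holds for every $D$. Apply Proposition 1 and Theorem 1 with $D=d(z_0)+1$.

If $\alpha>0$, some $(C_d)$ fails. The proof of Theorem 2 gives a ladder game in which the root player's gain from deviating almost surely does not tend to zero. Replace the coin by a player whose payoff is always zero. Her empirical terms vanish and her errors are symmetric, so she selects each sign with conditional probability $1/2$. The distribution of play is therefore unchanged. □

For the scale of Pak's sample averaging model, $(C_1)$ already fails. The game in (ii) then has three players and four terminal nodes.

### 3.3 Rate of Convergence

Slowly vanishing noise need not make payoffs converge slowly.

**Corollary 4.** *Consider perturbed averaging with normal noise and scale $1/\log(n+2)$. In every finite perfect-information game, almost surely, $\beta_t\to\beta^*$ and the average payoff vector over the first $t$ periods is $V(z_0)+o(t^{-1/2+\gamma})$ for every $\gamma>0$.*

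*Proof.* The probability that an error exceeds a fixed $\delta$ in absolute value decays faster than every power of $n$. Proposition 1 therefore applies with $s(n)=(n+1)^{-\alpha}$ and $D=1/(2\alpha)-1$, for any small $\alpha>0$. Condition $(C_D)$ holds, and $D\ge d(z_0)+1$ for small $\alpha$. Theorem 1 gives $\beta_t\to\beta^*$ and a payoff error of $o(t^{-1/2+\alpha(1+d(z_0))})$. Let $\alpha$ decrease to zero along a sequence. □

The exponent $1/2$ cannot be improved, even in a game consisting of one coin toss.

## 4 Concluding Remarks

Players who know only their own past actions and payoffs can learn a subgame-perfect equilibrium of any finite perfect-information game. Their valuation errors both produce exploration and keep the mixtures of indifferent players steady. Condition $(C_d)$ states how much noise the second role requires.

Two limits of the results should be noted. First, our assumptions exclude some rules that Pak covers on $\Gamma$. Proposition 2 shows that some exclusion is unavoidable. Second, the necessity in Theorem 2 concerns perturbed averaging with symmetric noise and convergence of behavior along sample paths. We do not determine the threshold for weaker notions, such as convergence in probability.

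## A Proofs of the Main Results

Asymptotic statements below hold almost surely, and implied constants may depend on the sample path.

Consider a nonterminal node $z$ that is visited infinitely often. Let $\tau_n$ be the period of its $n$-th visit, and let $\nu_a(n)$ count the uses of $a\in A_z$ in the first $n$ visits. Put $p_n(a)=\beta_{\tau_{n+1}}(a)$ at a decision node and $p_n(a)=\pi(a)$ at a chance node.

Whether $z$ is reached in a period depends only on the past and on that period's draws above $z$. By (B1), conditioning on those draws does not alter the distribution of the move at $z$. Hence

$$M_a(n)=\nu_a(n)-\sum_{m=0}^{n-1}p_m(a)\tag{1}$$

is a martingale with respect to the information available on arrival for visit $n+1$. Its increments are bounded by one. We write $M_a^*(n)=\max_{m\le n}|M_a(m)|$.

### A.1 Proof of Theorem 1

Put $w_j(n)=ns(n)^j$. Condition $(C_D)$ implies $\alpha D\le1/2$. Thus Lemma B.1(ii) applies to $w_j$ for $0\le j\le D$, and to $n^2s(n)^{3D}$. Lemma B.2 gives $M_a^*(n)=o(w_D(n))$.

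**Step 1: Exploration.** The root is visited in every period. It suffices to show that if $z$ is visited infinitely often, then every $a\in A_z$ is made infinitely often. At a chance node this follows from (1).

At a decision node, let $B$ bound the absolute values of the empirical terms. Full support and (B3) give $\inf_mH_m(1)>0$. On the event that $a$ is taken at most $L$ times in total,

$$p_n(a)\ge\min_{m\le L}\big(1-H_m(2B+1)\big)\Big(\inf_mH_m(1)\Big)^{|A_z|-1}>0$$

for all $n$. By (1), $\nu_a(n)\to\infty$ almost surely on this event. The event is therefore null for each $L$.

**Step 2: The induction.** Let $R_z(n)$ be the sum of the payoff vectors over the first $n$ visits to $z$, minus $nV(z)$. We prove by backward induction over nodes with $d(z)\le D$ that

$$R_z(n)=o(w_{D-d(z)}(n)).\tag{2}$$

This is assertion (i), and it is trivial at terminal nodes. At other nodes,

$$R_z(n)=\sum_{a\in A_z}R_{\zeta(a)}(\nu_a(n))+\sum_{a\in A_z}\nu_a(n)\big(V(\zeta(a))-V(z)\big).\tag{3}$$

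The first sum is $o(w_{D-d(z)}(n))$ by the induction hypothesis and Lemma B.1(ii), because $d(\zeta(a))\le d(z)$ and $\nu_a(n)\le n$. At a chance node, $\nu_a(n)=\pi(a)n+o(w_D(n))$, which proves (2).

From now on $z$ is a decision node. Write $i=i(z)$, $A^*=A_z^*$, and $k=|A^*|$. The induction hypothesis and (B4) give

$$f_{t+1}(a)-V^i(\zeta(a))=o\big(s(N_t(a))^{D-d(\zeta(a))}\big),\qquad a\in A_z.\tag{4}$$

**Step 3: Inferior actions.** Let $b\in A_z\setminus A^*$, and choose $\delta>0$ with $V^i(z)-V^i(\zeta(b))>2\delta$. Put

$$h(n)=\sup_{m\ge n}\big(1-H_m(\delta)+H_m(-\delta)\big).$$

This sequence is nonincreasing, and it is $o(s(n)^{3D})$ by (B3). Take any $a\in A^*$. By (4), for large $t$, action $b$ can beat $a$ only if one of their errors exceeds $\delta$ in absolute value. Thus

$$\beta_{t+1}(b)\le h(N_t(a))+h(N_t(b))\to0.$$

By (1), $\nu_b(n)=o(n)$. For large $n$, some $a\in A^*$ therefore has $\nu_a(n)\ge\nu_b(n)$, and so $p_n(b)\le2h(\nu_b(n))$.

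Fix $\gamma\in(0,1)$ and put $m_n=\lceil\gamma w_D(n)\rceil$. Then $m_n\to\infty$, and $m_n\le n$ for large $n$. If $\nu_b(n)>m_n$, apply (1) from the visit at which $\nu_b$ first equals $m_n$. In either case, for large $n$,

$$\nu_b(n)\le m_n+2nh(m_n)+2M_b^*(n).$$

Since $n^2s(n)^{3D}$ is eventually increasing,

$$s(m_n)^{3D}\le(n/m_n)^2s(n)^{3D}\le\gamma^{-2}s(n)^D.$$

Hence $nh(m_n)=o(w_D(n))$. As $\gamma$ is arbitrary, $\nu_b(n)=o(w_D(n))$. This proves (ii). It also proves (2) when $z$ is not a relevant tie, because the actions in $A^*$ then contribute zero to the second sum in (3).

**Step 4: Tied actions.** Suppose that $j\ge0$ and $j+1\le D-d(\zeta(a))$ for all $a\in A^*$. We show that

$$\nu_a(n)=n/k+o(w_j(n))\quad\text{and}\quad\beta_t(a)\to1/k,\qquad a\in A^*.\tag{5}$$

For a vector of counts $\mathbf n=(n_b)_{b\in A^*}$, take independent variables $X_b$ with distribution functions $H_{n_b}$. Let $q_a(\mathbf n)$ be the probability that $X_a$ is the largest.

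Removing the inferior actions changes the probability of choosing $a$ by at most their total probability. Next replace each remaining empirical term by $V^i(z)$. By (B2) and Lemma B.3(i),

$$|\beta_{t+1}(a)-q_a(N_t)|\le\sum_{b\notin A^*}\beta_{t+1}(b)+K\sum_{b\in A^*}\frac{|f_{t+1}(b)-V^i(z)|}{s(N_t(b))}.\tag{6}$$

The right side tends to zero by Step 3 and (4). Let $e_n$ be its value at $t=\tau_{n+1}-1$.

In both forms of (B2), the probability that $X_a$ is the only positive variable is at least some constant $c_0>0$. Thus $q_a\ge c_0$, and (1) gives $\nu_a(n)\ge c_0n/2$ for large $n$. By Lemma B.1(i), $s(\nu_a(n))=O(s(n))$. By (4), the second sum in $e_n$ is therefore $o(s(n)^j)$. For $b\notin A^*$, Step 3 and (1) give $\sum_{m<n}p_m(b)=o(w_D(n))$. Consequently,

$$\sum_{m<n}e_m=o(w_j(n)).\tag{7}$$

Let $\Delta(n)=\max_{a,b\in A^*}|\nu_a(n)-\nu_b(n)|$. Equal counts give $q_a=1/k$. By Lemma B.3(i), for large $n$,

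$$|q_a(\nu(n))-1/k|\le\eta_n\frac{\Delta(n)}n,\qquad\text{where}\quad\eta_n=kn\sup_{m\ge c_0n/2}\|H_{m+1}-H_m\|.\tag{8}$$

The sequence $\eta_n$ is bounded. We claim that $\Delta(n)=o(w_j(n))$.

Under (B2)(a), Lemma B.3(ii) shows that $n_a\ge n_b$ implies $q_a(\mathbf n)\le q_b(\mathbf n)$. Let $\ell$ be the last index in $[0,n]$ with $\nu_a(\ell)\le\nu_b(\ell)$. Then $p_m(a)-p_m(b)\le2e_m$ for $\ell<m<n$. Hence

$$\nu_a(n)-\nu_b(n)\le1+2\sum_{m<n}e_m+2M_a^*(n)+2M_b^*(n)=o(w_j(n)).$$

Under (B2)(b), $\eta_n\to0$. Equations (1) and (6)–(8) give

$$\Delta(n)\le o(w_j(n))+2\sum_{1\le m<n}\eta_m\frac{\Delta(m)}m .$$

Put $x_n=\Delta(n)/w_j(n)$. Lemma B.1(ii) yields $x_n\le o(1)\,(1+\max_{m<n}x_m)$. The factor $o(1)$ is eventually below $1/2$, so $x_n$ is bounded. The same inequality then gives $x_n\to0$, proving the claim.

The claim and Step 3 give the first part of (5). The second part follows from (6) and (8).

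**Step 5: Conclusion.** At a relevant tie, Step 4 applies with $j=D-d(z)$. Since $\sum_{a\in A^*}(V(\zeta(a))-V(z))=0$, equations (3) and (5) and Step 3 give (2). This completes the induction. At any decision node with $d(z)\le D-1$, Step 4 applies with $j=0$. Thus (iii) holds in both of its cases.

Finally, suppose $d(z_0)\le D$. Every limit point of $\beta_t$ uses only actions in the sets $A_z^*$ and is uniform on them at relevant ties. By backward induction its continuation payoffs are $V$, so it is a SPNE by the one-deviation principle. By compactness, $\beta_t$ approaches the set of SPNE. The statement about the probability of SPNE paths follows from (ii) and bounded convergence. The statement about their frequency follows from the count in (ii). □

### A.2 Proof of Theorem 2

Proposition 1 and Theorem 1 show that (a) implies (b), and (b) clearly implies (c). Suppose that $(C_d)$ fails. Since the classes $\Gamma_d$ increase with $d$, we may take $d$ to be the least integer for which it fails. Then $d\ge1$, $\alpha>0$, and $(C_{d-1})$ holds. We show that (c) fails in the ladder game for a suitable $\theta$.

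**Step 1: The response at a tie.** Theorem 1 applies with $D=d-1$. In particular, every move is made infinitely often.

Let $S_k(n)$ be the sum of the signs selected in the first $n$ visits to $y_k$. Let $\nu_k(n)=(n+S_k(n))/2$ count the plus signs, and let $\mu_k(n)$ be the conditional mean of the next sign. The process $S_0$ is a simple symmetric random walk. By (1) and Lemma B.2,

$$S_k(n)=\sum_{m<n}\mu_k(m)+O\big(\sqrt{n\log n}\big).\tag{9}$$

For independent noise variables $\varepsilon,\varepsilon'$, put $\Psi_\rho(x)=2P(\varepsilon+\rho\varepsilon'\le x)-1$. This function is odd and strictly increasing. For $1\le k\le d$ and $\nu=\nu_k(n)\ge1$, the valuation rule gives

$$\mu_k(n)=\Psi_\rho\left(\frac{S_{k-1}(\nu)}{\nu s(\nu)}\right),\qquad\rho=\frac{s(n-\nu)}{s(\nu)}.\tag{10}$$

Now let $1\le k\le d-1$. By Theorem 1(iii) and (9), $\nu_k(n)/n\to1/2$, so $\rho\to1$. By Theorem 1(i) at $y_{k-1}$, the argument of $\Psi_\rho$ tends to zero.

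The density of $\varepsilon+\rho\varepsilon'$ at $x$ tends to $\int\varphi^2$ as $(\rho,x)\to(1,0)$, because translations and dilations are continuous in $L^2$. With $\kappa=2^{2-\alpha}\int\varphi^2$, we obtain

$$\mu_k(m)=(\kappa+o(1))\frac{S_{k-1}(\nu_k(m))}{m\,s(m)},\qquad1\le k\le d-1.\tag{11}$$

**Step 2: A fluctuation climbs the ladder.** Choose a smooth function $\psi_{d-1}$ with compact support in $(2^{d-1},2^d)$ such that

$$\psi_{d-1}\ge2\ \text{ on }[5\cdot2^{d-3},\,6\cdot2^{d-3}],\qquad\psi_{d-1}(7\cdot2^{d-3})<0.$$

Define $\psi_{d-2},\dots,\psi_0$ successively by solving

$$\psi_k'(x)=\kappa\,x^{\alpha-1}\psi_{k-1}(x/2)\tag{12}$$

for $\psi_{k-1}$. Each $\psi_k$ is smooth and has compact support in $(2^k,2^{k+1})$.

Apply Lemma B.4 to $\psi_0$, with $\lambda_n=ns(n)^{2d}$. It gives a deterministic constant $c_1>0$ and numbers

$$\sigma_n\ge c_1\max\{ns(n)^d,\sqrt n\}.$$

It also gives, almost surely, an infinite sequence of powers of two along which the following holds for $k=0$:

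$$\max_{m\le Xn}\left|\frac{s(n)^kS_k(m)}{\sigma_n}-\psi_k(m/n)\right|\to0\qquad\text{for every }0<X<2^{k+1}.\tag{13}$$

We prove (13) for all $k\le d-1$ along the same sequence. Assume it for $k-1$, where $1\le k\le d-1$.

First consider $m\le n$. Since $\psi_{k-1}$ vanishes on $[0,1]$, we have $\max_{m\le n}|S_{k-1}(m)|=o(\sigma_n/s(n)^{k-1})$. Since $\alpha>0$, Lemma B.1(ii) gives $\sum_{1\le m\le n}1/(ms(m))=O(1/s(n))$. Hence (11) yields

$$\sum_{m\le n}|\mu_k(m)|=O(1)+o\big(\sigma_n/s(n)^k\big).$$

Next consider $n\le m\le Xn$ with $X<2^{k+1}$, and put $x=m/n$. Uniformly on this range, $\nu_k(m)/n=x/2+o(1)$, and $X/2<2^k$. By the induction hypothesis, (11), and Lemma B.1(i), we have uniformly

$$\mu_k(m)=\frac{\sigma_n}{ns(n)^k}\Big(\kappa\,x^{\alpha-1}\psi_{k-1}(x/2)+o(1)\Big).$$

Sum over $m$ and use (12). The error in (9) is $o(\sigma_n/s(n)^k)$, because $\sigma_n\ge c_1\sqrt n$ and $\alpha k>0$. This proves (13) for $k$.

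Now take $k=d-1$, $r=2^{d-3}n$, and $c_2=2^{-d}c_1$. Since $\sigma_n/s(n)^{d-1}\ge c_1ns(n)$ and $s$ is nonincreasing, there are almost surely arbitrarily large integers $r$ with

$$S_{d-1}(m)\ge c_2\,m\,s(m)\quad\text{for }5r\le m\le6r,\qquad S_{d-1}(7r)<0.\tag{14}$$

**Step 3: The root player's mistakes.** Let $\rho_0=\sup_{m\ge1}s(\lceil m/2\rceil)/s(m)$, which is finite by Lemma B.1(i). Set

$$\theta=\frac12\min\left\{\frac13,\ P\Big(|\varepsilon|\le\frac{c_2}2\Big)P\Big(|\varepsilon|\le\frac{c_2}{2\rho_0}\Big)\right\}>0.$$

The constants on the right are deterministic and do not depend on $\theta$. This choice ensures that $\Psi_\rho(c_2)\ge2\theta$ whenever $\rho\le\rho_0$.

Consider a period preceded by exactly $n$ visits to $y_d$. Under current behavior, the root player's two actions yield expected payoffs $\mu_d(n)$ and $\theta$. Once both have been tried, her empirical terms are $S_d(n)/n$ and $\theta$. The scales of both her errors tend to zero.

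Put $W(n)=S_d(n)-\theta n$ and $\delta=\theta/100$. Suppose that, on a sample path with the properties above, her gain from deviating tends to zero. This must happen if $\beta_t$ approaches the set of Nash equilibria. Then, for all large $n$,

$$W(n)\ge\delta n\ \Rightarrow\ \mu_d(n)\ge\theta-\delta,\qquad W(n)\le-\delta n\ \Rightarrow\ \mu_d(n)\le\theta+\delta.\tag{15}$$

Otherwise she would infinitely often put probability close to one on an action that is worse by at least $\delta$.

Take a large $r$ satisfying (14). Let $n_1,n_2,n_3$ be the first indices at which $\nu_d$ equals $5r,6r,7r$. We claim that $W(n^*)\ge\theta r/2$ for some $n^*\in[n_1,n_2]$.

If $n-\nu_d(n)<\nu_d(n)/2$ for some $n$ in this interval, then $S_d(n)>n/3\ge2\theta n$, and the claim follows. Otherwise (10) and (14) give $\mu_d(n)\ge2\theta$ throughout the interval. By (15), $W(n)>-\delta n$ there. Thus $S_d(n)>0$, and so $n<2\nu_d(n)\le12r$. Since $n_2-n_1\ge r$, equation (9) gives

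$$W(n_2)\ge-12\delta r+\theta r-o(r)\ge\theta r/2.$$

This proves the claim.

Next, if $m\in[n^*,n_3]$ and $W(m)\ge\theta r/4$, then $S_d(m)>0$, so $m<14r$. Hence $W(m)\ge\delta m$, and (15) gives $\mu_d(m)\ge\theta-\delta$. It follows by induction on $n$ that $W(n)\ge\theta r/4$ throughout $[n^*,n_3]$. Indeed, if this holds on $[n^*,n)$, then $n\le14r$, and (9) gives

$$W(n)\ge\theta r/2-14\delta r-o(r)\ge\theta r/4,$$

where the $o(r)$ term is uniform over $n\le14r$.

In particular, $\mu_d(n_3)\ge\theta-\delta>0$. But (10) and (14) give $\mu_d(n_3)<0$, a contradiction. Almost surely, therefore, the root player's gain from deviating does not tend to zero, and (c) fails. □

## B Stability Lemmas

The first two lemmas are standard facts about regularly varying sequences and martingales.

**Lemma B.1.** *Let $s$ be a scale of index $\alpha$.*

- *(i) $s(n)=n^{-\alpha+o(1)}$. Moreover, $s(m)/s(n)=(m/n)^{-\alpha}+o(1)$ as $n\to\infty$, uniformly for $m/n$ in a compact subset of $(0,\infty)$.*
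- *(ii) Let $\gamma,j$ be real numbers with $\gamma>\alpha j$, and put $x_n=n^\gamma s(n)^j$. Then $x_n$ is eventually increasing, tends to infinity, and satisfies $\sum_{m=1}^nx_m/m=O(x_n)$. If $e_n=o(x_n)$, then $\max_{m\le n}|e_m|$ and $\sum_{m=1}^n|e_m|/m$ are both $o(x_n)$.*

*Proof.* For (i), sum the relation $\log(s(m)/s(m+1))=(\alpha+o(1))/m$. For (ii), the same relation gives

$$x_{n+1}-x_n=(\gamma-\alpha j+o(1))\,x_n/n.$$

This implies eventual monotonicity and divergence, and telescoping bounds the sum. For the last assertion, separate finitely many initial terms from the rest, on which $|e_m|/x_m$ is arbitrarily small. □

**Lemma B.2.** *Let $M$ be a martingale with $M(0)=0$ and increments bounded in absolute value by $B$. Almost surely, $M^*(n)=\max_{m\le n}|M(m)|$ is $O(\sqrt{n\log n})$. Under $(C_D)$ it is also $o(ns(n)^D)$.*

*Proof.* The maximal form of the Azuma–Hoeffding inequality [4] states that

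$$P(M^*(n)\ge x)\le2\exp\big(-x^2/(2nB^2)\big).$$

Take $x=\sqrt{n\log n}$, or $x=\gamma ns(n)^D$ with any $\gamma>0$. In each case the bounds are summable over powers of two, so the Borel–Cantelli lemma gives the result along that sequence. Passing from $n$ to the next power of two increases either threshold by at most a constant factor. □

**Lemma B.3.** *Let $X_1,\dots,X_k$ be independent with continuous distribution functions, and let $q_a$ be the probability that $X_a$ is the largest.*

- *(i) Replacing one distribution function by a continuous one at supremum distance $\delta$ changes each $q_a$ by at most $\delta$.*
- *(ii) If all the variables are symmetric about zero and $|X_b|$ stochastically dominates $|X_a|$, then $q_a\le q_b$.*

*Proof.* For (i), condition on the unchanged variables. The event that $X_a$ is largest is then empty, certain, or a half-line in the remaining variable.

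For (ii), condition on the absolute values and rank them from largest to smallest. The signs are independent and fair. A variable of rank $r<k$ is the largest exactly when it is positive and the $r-1$ variables ranked before it are negative. This has probability $2^{-r}$. The variable of rank $k$ is the largest exactly when all the others are negative, which has probability $2^{-(k-1)}$.

These probabilities are nonincreasing in the rank. Thus $q_a$ weakly increases when $|X_a|$ becomes stochastically larger and $|X_b|$ stochastically smaller. Exchanging their distributions does both, and turns $q_a$ into $q_b$. □

The last lemma is a variant of the lower bound in Strassen's law of the iterated logarithm [12]. Its proof uses the classical change-of-measure and last-occurrence arguments. In it, $n$ ranges over $2,4,8,\dots$.

**Lemma B.4.** *Let $S$ be a simple symmetric random walk. Suppose that $\lambda_n\ge0$ and $\sum_ne^{-c\lambda_n}=\infty$ for some $c>0$. Let $\psi$ be $L$-Lipschitz on $[0,2]$ and zero on $[0,1]$, with $L>0$. Then there are deterministic numbers $\sigma_n\ge L^{-1}\sqrt{cn(\lambda_n+1)}$ such that, almost surely,*

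$$\liminf_n\ \max_{m\le2n}\left|S(m)/\sigma_n-\psi(m/n)\right|=0.$$

*Proof.* Divide the indices into consecutive finite blocks so that block $j\ge1$ contributes at least $e^{cj}$ to the series. On block $j$, put $\tilde\lambda_n=\lambda_n+j$. Then $\tilde\lambda_n\to\infty$ and $\sum_ne^{-c\tilde\lambda_n}=\infty$. Set $\sigma_n=L^{-1}(cn\tilde\lambda_n)^{1/2}$. Indices with $c\tilde\lambda_n>n$ contribute a finite amount to the last series, and we discard them.

Fix $\delta>0$ and define

$$B_n=\Big\{\max_{m\le n}|S(m)|\le\delta\sigma_n\Big\},\qquad E_n=\Big\{\max_{n\le m\le2n}|S(m)-S(n)-\sigma_n\psi(m/n)|\le\delta\sigma_n\Big\}.$$

Since $\sigma_n^2/n\to\infty$, Kolmogorov's inequality gives $P(B_n)\to1$.

Let $Q$ be the law under which the steps numbered $n+1,\dots,2n$ are independent signs with means

$$h_m=\sigma_n\big(\psi(m/n)-\psi((m-1)/n)\big).$$

This law exists because $h_m^2\le c\tilde\lambda_n/n\le1$. Kolmogorov's inequality gives $Q(E_n)\ge1/2$ for large $n$. By the Cauchy–Schwarz inequality,

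$$Q(E_n)^2\le P(E_n)\prod_m(1+h_m^2)\le P(E_n)\,e^{c\tilde\lambda_n}.$$

Hence $\sum_nP(E_n)=\infty$. The events $E_n$ depend on disjoint sets of steps, so infinitely many of them occur almost surely.

The event $B_n$ is independent of the family $\{E_{n'}:n'\ge n\}$. Splitting according to the last $n\in[N,N']$ for which $E_n$ occurs gives

$$P\Big(\bigcup_{N\le n\le N'}(B_n\cap E_n)\Big)\ge\inf_{n\ge N}P(B_n)\cdot P\Big(\bigcup_{N\le n\le N'}E_n\Big).$$

Let $N'\to\infty$ and then $N\to\infty$. It follows that $B_n\cap E_n$ occurs infinitely often almost surely. On this event, the maximum in the statement is at most $2\delta$. Let $\delta$ decrease to zero along a sequence. □

## References

[1] Cesa-Bianchi, N., C. Gentile, G. Lugosi, and G. Neu. (2017). Boltzmann Exploration Done Right. *Advances in Neural Information Processing Systems*, 30.

[2] Halder, B., S. Pan, and K. Khamaru. (2025). Stable Thompson Sampling: Valid Inference via Variance Inflation. arXiv:2505.23260.

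[3] Han, Q. (2026). Thompson Sampling: Precise Arm-Pull Dynamics and Adaptive Inference. arXiv:2601.21131.

[4] Hoeffding, W. (1963). Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58: 13–30.

[5] Jehiel, P. and D. Samet. (2005). Learning to Play Games in Extensive Form by Valuation. *Journal of Economic Theory*, 124: 129–148.

[6] Kalvit, A. and A. Zeevi. (2021). A Closer Look at the Worst-case Behavior of Multi-armed Bandit Algorithms. *Advances in Neural Information Processing Systems*, 34.

[7] Laslier, J.-F. and B. Walliser. (2005). A Reinforcement Learning Process in Extensive Form Games. *International Journal of Game Theory*, 33: 219–227.

[8] Osborne, M. and A. Rubinstein. (1998). Games with Procedurally Rational Players. *American Economic Review*, 88: 834–847.

[9] Pak, M. (2006). Reinforcement Learning in Perfect-Information Games. Working paper, Queen's University.

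[10] Pak, M. and B. Xu. (2016). Generalized Reinforcement Learning in Perfect-Information Games. *International Journal of Game Theory*, 45: 985–1011.

[11] Shah, D., Q. Xie, and Z. Xu. (2019). Non-Asymptotic Analysis of Monte Carlo Tree Search. arXiv:1902.05213.

[12] Strassen, V. (1964). An Invariance Principle for the Law of the Iterated Logarithm. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 3: 211–226.

[13] Sturtevant, N. (2008). An Analysis of UCT in Multi-Player Games. *ICGA Journal*, 31: 195–208.

[14] Yan, S. and H. Zhong. (2026). Optimism Stabilizes Thompson Sampling for Adaptive Inference. arXiv:2602.06014.
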